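\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtcolorbox{graybox}{colback=gray!25,colframe=gray!10,sharp corners}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Accelerating Adam without Bounds on the Preconditioner:\\ Global Guarantees and the Exact Exponent 5/8}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nesterov momentum and \textsc{Adam} preconditioning are often used together. Published global proofs of acceleration either modify the update or assume a lower bound on the scaling matrix and tie the step size to it. We study the plain combination, with no such bound, on smooth strongly convex functions with condition number $\kappa$ in dimension $d$. With a geometrically decaying step size, \textsc{NAdam} needs $\cO((d\kappa)^{3/4}\log\frac1\varepsilon)$ iterations, and a smaller weight on the momentum (\textsc{QHAdam}) gives $\cO((d\kappa)^{5/8}\log\frac1\varepsilon)$. The exponent $5/8$ is exact when the effective step sizes do not increase: every such choice of parameters needs $\kappa^{5/8-\delta}$ iterations in dimension $\cO(1/\delta)$. The order of operations is essential. In the same setting, the Preconditioned Heavy-Ball and Nesterov methods, which scale the gradient before accumulating it, need $\kappa^{1-\delta}$ iterations in dimension six. Finally, bounding the scaling matrix from below by the momentum itself restores Nesterov's exponent $1/2$.
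\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x),
\end{align}
where $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Nesterov momentum \cite{nesterov} reduces the cost of solving \eqref{eq:problem} from $\kappa$ to $\sqrt\kappa$ iterations per digit. The preconditioners of \textsc{AdaGrad} \cite{duchi} and \textsc{Adam} \cite{adam} serve another purpose: they make the method insensitive to the scale of $f$ and give every coordinate its own step size. It is natural to ask for both benefits at once.

Trifonov, Levin, Chezhegov and Beznosikov \cite{source} studied this question for the Preconditioned Heavy-Ball (\textsc{PHB}) and Preconditioned Nesterov (\textsc{PN}) methods. If the scaling matrices satisfy $eI\preceq D_k\preceq\Gamma I$ and change slowly, then \textsc{PN} with step size $e/L$ needs $\sqrt{\kappa\Gamma/e}$ iterations per digit. For \textsc{Adam}, however, $e$ is a numerical safeguard of order $10^{-8}$, and the guarantee disappears as $e\to0$. Moreover, no coordinate is allowed an effective step larger than $1/L$. Hence the bound cannot explain the advantage of scaling observed in \cite{source}, where the step size is tuned.

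We therefore set $e=0$ and ask how much acceleration survives.

\medskip\noindent\textbf{Our contribution.}
\begin{itemize}
\item We prove global accelerated convergence of the last iterate for \textsc{NAdam} \cite{nadam} and \textsc{QHAdam} \cite{qhadam}, with exponents $3/4$ and $5/8$. No projection, restart or assumption on $D_k$ is used. On badly scaled problems the same theorem improves on $\sqrt\kappa$.
\item We prove that $5/8$ is optimal over all momentum parameters, smoothing parameters and geometric schedules with non-increasing effective step sizes. In particular, Nesterov's rate is unattainable there.
\item We show that in this setting \textsc{PHB} and \textsc{PN} do not improve the exponent of Gradient Descent.
\item We give a scale-free replacement for the constant $e$ that recovers the exponent $1/2$.
\end{itemize}

\section{Related Works}
Global analyses of \textsc{Adam}, such as \cite{defossez}, do not show a gain from momentum. Dereich, Jentzen and Riekert \cite{dereich} prove an accelerated rate for \textsc{Adam} near a minimizer. Local rates need not extend globally: the Heavy-Ball method is not accelerated on the class considered here \cite{goujaud}.

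Global acceleration is known for adaptive methods designed for that purpose. Scalar step sizes are treated in \cite{levy}, and diagonal or matrix preconditioners in \cite{ene,kovalev}. These methods attain the optimal exponent for convex problems by coupling an adaptive mirror or dual-averaging step, kept in a bounded set, with an averaging sequence. The \textsc{Adam}-inspired methods of \cite{yu} use a different preconditioner recursion and an inner loop. We know of no published global accelerated rate for the \textsc{NAdam} or \textsc{QHAdam} update with $e=0$, nor of a lower bound of our kind. Scaling before accumulation, as in \cite{source}, is also the design of \textsc{LaProp} \cite{laprop}.

Our proofs use several known ideas. Charging the error of adaptivity to the period in which the preconditioner is below the smoothness constant comes from \cite{levy,ene}. An energy estimate with a position--momentum cross term is standard for momentum methods. Building a hard function along the trajectory and smoothing a maximum of affine functions are classical devices \cite{guzman}.

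\section{Preliminaries, requirements and notations}
We write $\norm{x}_A^2=\ev{x,Ax}$ and $a_+=\max\{a,0\}$. Diagonal matrices are identified with vectors. Squares, quotients, absolute values and maxima of vectors are taken entrywise, with $0/0=0$. The minimizer is $x^*$, and $f^*=f(x^*)$.

\subsection{Objective function}
To express the benefit of scaling, we allow a separate pair of constants for each coordinate.
\begin{assumption}\label{asm}
There are positive diagonal matrices $\mathbf M=\mathrm{diag}(\mu_i)$ and $\mathbf L=\mathrm{diag}(L_i)$ such that for all $x,y\in\mathbb R^d$
\[
\tfrac12\norm{y-x}^2_{\mathbf M}\le f(y)-f(x)-\ev{\nabla f(x),y-x}\le\tfrac12\norm{y-x}^2_{\mathbf L}.
\]
\end{assumption}
\noindent Put $\mu=\min_i\mu_i$, $L=\max_iL_i$, $\kappa=L/\mu$, $\Lambda=\sum_iL_i$ and $\bar\kappa=\Lambda/\mu\le d\kappa$. The usual setting is $\mathbf M=\mu I$, $\mathbf L=LI$. The next fact is \cite[Theorem 2.1.5]{nesterov} after a diagonal change of variables.
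\begin{proposition}\label{prop}
Under Assumption \ref{asm}, for all $x,y$,
\[
f(y)\ge f(x)+\ev{\nabla f(x),y-x}+\tfrac12\norm{\nabla f(y)-\nabla f(x)}^2_{\mathbf L^{-1}}.
\]
In particular, $\norm{\nabla f(y)}^2_{\mathbf L^{-1}}\le2(f(y)-f^*)$.
\end{proposition}

\subsection{Preconditioning}
With $g_k=\nabla f(x_k)$, we use the \textsc{Adam} rule and a geometric schedule:
\begin{align}\label{eq:rule}
D_k^2=\beta_2D_{k-1}^2+g_k^2,\qquad D_{-1}=0,\qquad\gamma_k=\gamma\rho^k.
\end{align}
The constant factors $1-\beta_1$ and $1-\beta_2$ of the moving averages are absorbed into the other parameters, and there is no bias correction. The effective step sizes are $1/P_k$, where $P_k=D_k/\gamma_k$. We call the schedule \emph{monotone} if
\begin{align}\label{eq:mono}
\tfrac14\le\rho^2\le\beta_2\le1.
\end{align}
Then $P_k$ is non-decreasing on every run, which is the property singled out in \cite{reddi}. The case $\rho=\beta_2=1$ is \textsc{AdaGrad}.

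\section{Algorithms and Theoretical Results}
There are two ways to combine \eqref{eq:rule} with momentum. Both have a momentum parameter $\beta_1\in[0,1)$ and a weight $\theta\in[0,1]$. We write $\xi=1/(1-\beta_1)$.

\begin{algorithm}[h]
\caption{\textsc{Momentum, then Preconditioning}}\label{alg:M}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $V_{-1}=0$
\FOR{$k=0,1,2,\ldots$}
\STATE $V_k=\beta_1V_{k-1}+g_k$; compute $D_k$ by \eqref{eq:rule}
\STATE $x_{k+1}=x_k-\gamma_k\big((1-\theta)g_k+\theta V_k\big)/D_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{Preconditioning, then Momentum}}\label{alg:P}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $V_{-1}=0$
\FOR{$k=0,1,2,\ldots$}
\STATE compute $D_k$ by \eqref{eq:rule}; $V_k=\beta_1V_{k-1}+\gamma_kg_k/D_k$
\STATE $x_{k+1}=x_k-(1-\theta)\gamma_kg_k/D_k-\theta V_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent Algorithm \ref{alg:M} is \textsc{QHAdam} with the usual second moment. It is \textsc{RMSProp} for $\theta=0$, \textsc{Adam} for $\theta=1$, and \textsc{NAdam} for $\theta=\beta_1/(1+\beta_1)$. For the last two values, Algorithm \ref{alg:P} is respectively \textsc{PHB} and \textsc{PN} with $e=0$. In the second case $x_k$ is the gradient point $x_g^k$ of \cite{source}, and the step size is rescaled by $1+\beta_1$.

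The upper bound is expressed through
\[
\cE=\Lambda+\theta^2\Big(\sum_iL_i\mu_i^{-1/3}\Big)^{3/2},\qquad
\Xi=\frac1\theta+\max_i\min\bigg\{\Big(\frac{\cE}{\theta\mu_i}\Big)^{1/2},\Big(\frac{L_i\cE}{\theta^2\mu_i^2}\Big)^{1/3}\bigg\}.
\]
\begin{graybox}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let Assumption \ref{asm} hold, and run Algorithm \ref{alg:M} with
\[
0<\theta\le\tfrac12,\qquad\xi\ge C\,\Xi,\qquad1-\frac1{200\xi}\le\beta_2\le\rho^2\le1,\qquad\gamma\ge\norm{x_0-x^*}_\infty.
\]
Then $f(x_k)-f^*\le C\cE\gamma^2\rho^{2k}$ for all $k\ge0$.
\end{theorem}
\end{graybox}
\noindent Take the monotone schedule $\rho^2=\beta_2=1-\frac1{200\xi}$. We always have $\cE\le\Lambda(1+\theta^2\sqrt{\bar\kappa})$, and $\cE\le2d^{3/2}\sqrt{\kappa_0}L$ with $\kappa_0=\max_iL_i/\mu_i$. Substitution gives the following.
\begin{graybox}
\begin{corollary}\label{cor:upper}
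Algorithm \ref{alg:M} reaches $f(x_k)-f^*\le\varepsilon$ in $\cO\big(\Xi\log(2+\cE\gamma^2/\varepsilon)\big)$ iterations, where
\begin{align*}
\Xi&=\cO\big(\bar\kappa^{5/8}\big)&&\text{for }\theta=\tfrac12\bar\kappa^{-1/4},\\
\Xi&=\cO\big(\min\{\bar\kappa^{3/4},\ \sqrt{d\kappa_0}\,\kappa^{1/3}\}\big)&&\text{for \textsc{NAdam}}.
\end{align*}
\end{corollary}
\end{graybox}
\noindent The exponent $5/8$ is a property of the method rather than of the analysis.
\begin{graybox}
\begin{theorem}\label{thm:lowerM}
For every $\delta\in(0,1/10]$ there are $d=\cO(1/\delta)$ and $\kappa_\delta$ such that the following holds for all $\kappa\ge\kappa_\delta$. Take any $\beta_1,\theta,\gamma$, any monotone schedule, and any $r\in(0,\gamma/4]$. Then there are a function on $\mathbb R^d$ with condition number at most $\kappa$ and a point with $\norm{x_0-x^*}=r$ for which Algorithm \ref{alg:M} satisfies
\[
\norm{x_k-x^*}\ge\gamma/4\qquad\text{for all }1\le k\le\kappa^{5/8-\delta}.
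\]
\end{theorem}
\end{graybox}
\noindent Reversing the order of the two operations removes the acceleration.
\begin{graybox}
\begin{theorem}\label{thm:lowerP}
For Algorithm \ref{alg:P} with $\theta\in\{1,\beta_1/(1+\beta_1)\}$, the statement of Theorem \ref{thm:lowerM} holds with $d=6$ and with $\kappa^{1-\delta}$ in place of $\kappa^{5/8-\delta}$.
\end{theorem}
\end{graybox}
\noindent Tuning $\gamma$ to a known bound $\norm{x_0-x^*}\le R$ does not help. If $\gamma\ge R/(2\kappa^2)$, apply the theorems with $r=\min\{R,\gamma/4\}$. Otherwise, note that under \eqref{eq:mono} step $k$ moves a coordinate by at most $(k+1)\gamma$, so $\kappa$ steps move it by at most $R/2$.
\begin{graybox}
\begin{corollary}
Let $d\ge C/\delta$ for a large absolute constant $C$, and let $\kappa\ge\kappa_\delta$. With the best parameters subject to \eqref{eq:mono}, the worst-case number $K$ of iterations that Algorithm \ref{alg:M} needs to reach $\norm{x_k-x^*}<R/(8\kappa^2)$ satisfies
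\[
\kappa^{5/8-\delta}\le K\le\cO\big((d\kappa)^{5/8}\log(d\kappa)\big).
\]
For \textsc{PHB} and \textsc{PN} with $e=0$, the corresponding number is at least $\kappa^{1-\delta}$.
\end{corollary}
\end{graybox}
\noindent In \cite{source} the entries of $D_k$ are raised to the constant $e$. Raising them to the momentum instead keeps the method invariant under $f\mapsto cf$:
\begin{align}\label{eq:floor}
D_k^2=\max\{\beta_2D_{k-1}^2+g_k^2,\ V_k^2\}.
\end{align}
\begin{graybox}
\begin{theorem}\label{thm:floor}
For \textsc{NAdam} with the rule \eqref{eq:floor}, Theorem \ref{thm:upper} holds with $\cE=\Lambda$ and $\Xi=\sqrt{\bar\kappa}$.
\end{theorem}
\end{graybox}

\section{Discussion of the results}
\begin{enumerate}
\item \textbf{Origin of the exponent.} Informally, a coordinate that sees a gradient of one sign for $t$ steps reaches the speed $\theta\gamma\sqrt t$, however small that gradient is. If it then meets curvature $L$, one step raises $f$ by $L\theta^2\gamma^2t$. Strong convexity limits $t$ to about $\sqrt\kappa$. Absorbing this energy can raise $P_k$ to about $L(1+\theta^2\sqrt\kappa)$. The time per digit is $\sqrt{P_k/(\theta\mu)}$, which is smallest, and equal to $\kappa^{5/8}$, at $\theta=\kappa^{-1/4}$. The rule \eqref{eq:floor} caps the speed and removes this effect.
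\item \textbf{Order of operations.} In Algorithm \ref{alg:M} a large gradient increases $D_k$ and slows the coordinate at once. In Algorithm \ref{alg:P} the old velocity persists, and the coordinate climbs for about $t$ further steps.
\item \textbf{Benefit of scaling.} The bound for \textsc{NAdam} is below $\sqrt\kappa$ when $\kappa\gg(d\kappa_0)^3$, that is, when ill-conditioning comes mostly from the scales of the variables. The method needs only upper bounds on $\Xi$ and on the initial distance. Overestimating the latter costs a logarithm.
\item \textbf{Scope.} The lower bounds concern $e=0$ and geometric schedules satisfying \eqref{eq:mono}. We do not know whether $\beta_2<\rho^2$ permits a better exponent. For \textsc{NAdam} itself we locate the exponent only in $[5/8,3/4]$, and we do not claim that the dependence on $d$ is optimal.
\end{enumerate}

\section{Conclusion}
The \textsc{Adam} preconditioner is compatible with global acceleration, without any bound on the scaling matrix, provided that momentum is accumulated first. For monotone geometric schedules the best exponent is $5/8$, strictly between those of Nesterov's method and Gradient Descent. Non-monotone schedules and stochastic gradients are natural next questions.

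\newpage
\appendix
\section{Supplementary materials}
Throughout the appendix, $\beta=\beta_1$ and $x^*=0$.

\subsection{Proof of the upper bounds}
Here $C$ denotes absolute constants. We may assume $\xi\ge10$ and $\theta\xi\ge1$. Put $q=\sqrt{\beta_2}/\rho\in[\beta,1]$, $P_{-1}=0$ and $\Delta_k=P_k-qP_{k-1}$. Note that $\gamma_{k-1}\le2\gamma_k$. Both \eqref{eq:rule} and \eqref{eq:floor} give $g_k^2\le\gamma_k^2(P_k^2-q^2P_{k-1}^2)$ and $D_k\le D_{k-1}+|g_k|$. Hence, entrywise,
\begin{align}\label{eq:basic}
\Delta_k\ge0,\qquad|g_k|\le\gamma_kP_k\le\gamma_{k-1}P_{k-1}+|g_k|,\qquad g_k^2/P_k\le2\gamma_k^2\Delta_k.
\end{align}
Whenever $D_k^2=\beta_2D_{k-1}^2+g_k^2$, we also have $g_k^2/P_k\ge\gamma_k^2\Delta_k$. Define
\[
F_k=f(x_k)-f^*,\qquad T_k=\frac{q\theta}{2\beta}\sum_i\frac{V_{k,i}^2}{P_{k,i}},\qquad E_k=F_k+T_k,\qquad G_k=\sum_i\frac{g_{k,i}^2}{P_{k,i}}.
\]
The first lemma bounds the growth of the energy $E_k$ by the speeds of the coordinates. The second bounds a speed by the cube root of a distance, which will close the induction.

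\begin{graybox}
\begin{lemma}[Descent lemma]\label{lem:descent}
Let $k\ge1$, $p_i\ge1$, and $\theta|V_{k-1,i}|\le p_iD_{k-1,i}$ for all $i$. Then
\[
E_k-E_{k-1}+\frac{T_{k-1}}\xi+\frac{G_k}8\le\sum_i\Big(8p_i\gamma_k^2\Delta_{k,i}\mathbf 1_{P_{k,i}\le64p_iL_i}+\gamma_{k-1}^2\Delta_{k-1,i}\mathbf 1_{P_{k-1,i}\le8L_i}\Big).
\]
\end{lemma}
\end{graybox}
\begin{proof}
Drop the indices $k,i$, and mark step $k-1$ with a prime. Proposition \ref{prop} with $x=x_k$, $y=x_{k-1}$ shows that $F_k-F_{k-1}+T_k-\frac{\beta^2}qT_{k-1}$ is at most the sum over the coordinates of
\[
\sigma=-(1-\theta)\frac{gg'}{P'}-\theta\frac{gV'}{P'}-\frac{(g-g')^2}{2L_i}+\frac{q\theta}{2\beta}\frac{(\beta V'+g)^2}P-\frac{\beta\theta}2\frac{V'^2}{P'}.
\]
Since $\beta^2/q\le1-1/\xi$, it suffices to bound $\sigma+g^2/(8P)$.

Suppose $P'\ge8L_i$. Use $q/P\le1/P'$ in the fourth term, so that all terms with $V'$ cancel. Writing $gg'=g^2-g(g-g')$ and applying Young's inequality, we get
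\[
\sigma\le-\Big(1-\theta-\frac\theta{2\beta}-\frac{L_i}{2P'}\Big)\frac{g^2}{P'}\le-0.15\,\frac{g^2}{P'}\le-\frac{g^2}{8P}.
\]

Suppose $P'<8L_i$. Expand the square and use $q/P\le1/P'$ only for $V'^2$:
\[
\sigma+\frac{g^2}{8P}\le\frac{|gg'|}{P'}+\frac{\theta|V'|}{P'}\cdot\frac{|g|}P\,\Delta+\frac{g^2}P-\frac{(g-g')^2}{2L_i}.
\]
By \eqref{eq:basic}, the second and third terms are at most $2p\gamma_k^2\Delta$ and $2\gamma_k^2\Delta$. If $P\le2P'$, the first is at most $g^2/P+g'^2/(2P')\le2\gamma_k^2\Delta+\gamma_{k-1}^2\Delta'$. Otherwise it is at most $\gamma_{k-1}\gamma_kP\le4\gamma_k^2\Delta$. The three terms thus total at most $8p\gamma_k^2\Delta+\gamma_{k-1}^2\Delta'$. Finally, if $P>64pL_i$, then \eqref{eq:basic} gives
\[
|g-g'|\ge\gamma_kP-2\gamma_{k-1}P'\ge\gamma_kP/2.
\]
So $(g-g')^2/(2L_i)\ge8p\gamma_k^2P$, which cancels $8p\gamma_k^2\Delta$.
\end{proof}

\begin{graybox}
\begin{lemma}[Speed lemma]\label{lem:speed}
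Under the rule \eqref{eq:rule}, suppose $|x_{k,i}|\le R\gamma_k$ for all $k\le N$. Then $\theta|V_{N,i}|\le10\max\{1,(\theta^2R)^{1/3}\}D_{N,i}$.
\end{lemma}
\end{graybox}
\begin{proof}
Drop $i$, put $w=|V_N|/D_N$, and assume $\theta w\ge8$. By Cauchy--Schwarz, $w^2\le\sum_{j=0}^N(\beta^2/\beta_2)^j\le\min\{N+1,\xi\}$. So $m=\lfloor w^2/16\rfloor$ satisfies $w^2/32\le m\le N$ and $\beta_2^m\ge1/4$. For $N-m\le k\le N$ we obtain $D_k\le2D_N$, $\gamma_k\le2\gamma_N$, and
\[
\sum_{j=k+1}^N|g_j|\le2\sqrt m\,D_N\le|V_N|/2.
\]
Thus $V_k$ has the sign of $V_N$, and $\theta|V_k|/D_k\ge\theta w/4\ge2$, while $|g_k|/D_k\le1$. The $m$ steps from $x_{N-m}$ to $x_N$ therefore have a common sign and length at least $\gamma_N\theta w/8$. Their total is at most $3R\gamma_N$, so $(\theta w)^3\le768\theta^2R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For an absolute constant $A\ge1$, chosen below, we prove by induction that
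\begin{align}\label{eq:ind}
E_k\le A\cE\gamma_k^2,\qquad P_{k,i}\le\theta\mu_i\xi^2/16\quad\text{for all }i.
\end{align}
Assume \eqref{eq:ind} for $k<N$, where $N\ge0$. Strong convexity gives $|x_{k,i}|\le\gamma_k\sqrt{2A\cE/\mu_i}$ for $k<N$. By Lemma \ref{lem:speed}, we may apply Lemma \ref{lem:descent} for $1\le k\le N$ with $p_i=10\max\{1,(2A\theta^4\cE/\mu_i)^{1/6}\}$. The definition of $\cE$ gives $\theta^{4/3}\sum_iL_i\mu_i^{-1/3}\le\cE^{2/3}$, and hence
\begin{align}\label{eq:sublinear}
\sum_ip_i^2L_i\le CA^{1/3}\cE.
\end{align}

Take the weights $\omega_k=q^{N-k}/\gamma_k^2$. They satisfy $1\le\omega_{k+1}/\omega_k\le1/\beta_2\le1+\frac1{100\xi}$. Put
\[
\mathsf F=\sum_{k<N}\omega_kF_k,\quad\mathsf T=\sum_{k<N}\omega_kT_k,\quad\mathsf G=\sum_{k\le N}\omega_kG_k,\quad Z=\omega_NE_N+\mathsf T/\xi+\mathsf G.
\]
For any $B>0$ we have $\Delta_{k,i}\mathbf 1_{P_{k,i}\le B}\le\min\{P_{k,i},B\}-q\min\{P_{k-1,i},B\}$. Telescoping gives
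\[
\sum_{k\le N}\omega_k\gamma_k^2\Delta_{k,i}\mathbf 1_{P_{k,i}\le B}\le B.
\]
Also $F_0\le\Lambda\gamma^2/2$, and $T_0\le G_0=\gamma\norm{g_0}_1\le\gamma\sqrt{2\Lambda F_0}\le\Lambda\gamma^2$. Summing Lemma \ref{lem:descent} with the weights $\omega_k$ and using \eqref{eq:sublinear}, we obtain
\begin{align}\label{eq:energy}
\frac Z8\le\frac{\mathsf F}{100\xi}+CA^{1/3}\cE.
\end{align}

To bound $\mathsf F$ for $N\ge1$, let $X_k=\ev{V_{k-1},x_k}$, so that $X_0=0$ and
\[
X_{k+1}=\beta X_k+\ev{g_k,x_k}+\ev{V_k,x_{k+1}-x_k}.
\]
Convexity and Young's inequality give $F_k\le X_{k+1}-\beta X_k+3T_k+G_k/\theta$. For $k<N$, Cauchy--Schwarz, strong convexity and \eqref{eq:ind} give
\[
|X_{k+1}|\le(2T_k/\theta)^{1/2}(\theta\xi^2F_{k+1}/8)^{1/2}\le\tfrac\xi4(T_k+F_{k+1}).
\]
Since $0\le\omega_{k-1}-\beta\omega_k\le\omega_{k-1}/\xi$ and $\omega_{N-1}T_{N-1}\le A\cE$, summation yields
\[
\mathsf F\le\tfrac\xi4(A\cE+\omega_NE_N)+\tfrac14(\mathsf T+\mathsf F)+3\mathsf T+\mathsf G/\theta.
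\]
Therefore $\mathsf F/\xi\le A\cE+5Z$, which also holds for $N=0$. With \eqref{eq:energy}, this gives $Z\le A\cE/2+CA^{1/3}\cE$. Fix $A$ so large that $Z\le A\cE$. This proves the first part of \eqref{eq:ind} for $k=N$.

For the second part we have two bounds:
\[
P_{N,i}=\sum_{k\le N}q^{N-k}\Delta_{k,i}\le\mathsf G\le A\cE,\qquad
P_{N,i}^2\le\sum_{k\le N}\omega_kg_{k,i}^2\le2L_i(\mathsf F+\omega_NF_N)\le14A\xi L_i\cE.
\]
If $\xi\ge C\,\Xi$ with $C$ large enough, then for each $i$ one of them implies $P_{N,i}\le\theta\mu_i\xi^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
Now $|V_k|\le D_k$, so we may take $p_i=1$, and \eqref{eq:sublinear} holds with $\cE=\Lambda$. The argument above gives $Z\le A\Lambda$. Fix $i$, and let $j\le N$ be the last time at which $D_{j,i}=|V_{j,i}|$; this equality holds at time $0$. Then $P_{j,i}=V_{j,i}^2/(\gamma_j^2P_{j,i})\le2T_j/(\theta\gamma_j^2)\le2A\Lambda/\theta$, and $P_{N,i}\le P_{j,i}+\mathsf G$. As $\theta\ge1/3$, we get $P_{N,i}\le7A\Lambda$. The condition $\xi\ge C\sqrt{\bar\kappa}$ closes the induction.
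\end{proof}

\subsection{Common part of the lower bounds}
Rescale the variables so that $\gamma=1$, and let $\mu=1/n$. We build $f=\phi+\frac\mu2\norm x^2$, where $\phi$ is a sum of nonnegative convex terms that vanish at the origin. Each term is smooth with an absolute constant, and each coordinate occurs in a bounded number of terms. Hence $x^*=0$, and the condition number is at most $C_0n$ for an absolute constant $C_0$. It suffices to keep $\norm{x_k}\ge1/4$ for $n^{5/8-\delta}$ steps in Theorem \ref{thm:lowerM} and for $n^{1-2\delta}$ steps in Theorem \ref{thm:lowerP}. One then takes $n=\kappa/C_0$ and replaces $\delta$ by $\delta/3$.

The symbols $o,\cO,\lesssim,\asymp$ refer to $n\to\infty$ with $\delta$ fixed, uniformly in the parameters of the method. The \emph{force} on a coordinate is minus the partial derivative. The letters $g,V,D,P$ refer to the coordinate under discussion. A coordinate is \emph{fresh} if it starts at zero and has felt no force so far. Its first nonzero force, at time $k$, moves it by exactly $\rho^k$. Unused coordinates stay fresh. We add terms one at a time: a term whose gradient vanishes at $x_0,\dots,x_{k-1}$ does not change $x_0,\dots,x_k$.

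\begin{graybox}
\begin{lemma}[Slow return]\label{lem:return}
In either algorithm, let a coordinate $u$ satisfy $\partial_u\phi\le0$ everywhere, $u_{k_0}\ge1/2$, $V_{k_0-1}\le0$ and $P_{k_0-1}\ge S$. If $\mu K(1+\theta\min\{K,\xi\})\le S/2$, then $u_k\ge1/4$ for $k_0\le k\le K$.
\end{lemma}
\end{graybox}
\begin{proof}
Let $U=\max_{k_0\le j\le k}u_j$. For $k_0\le j<k$ we have $g_j\le\mu U$, and $P_j\ge S$ by \eqref{eq:mono}. So each step lowers $u$ by at most $\mu U(1+\theta\min\{K,\xi\})/S$. Hence $u_k\ge U/2$.
\end{proof}

Let $h$ be the convex function with $h(0)=0$ and $h'(a)=\min\{a_+,1\}$. Every construction starts with two coordinates $z,y_0$ and the term
\[
\phi_0=h\big(2z+h(1-4y_0)-1\big).
\]
Initially $z=-r$, and all other coordinates are fresh. At time $1$ we have $z=1-r\ge3/4$, and the force on $y_0$ is $4$. Thus $y_0=\rho$ at time $2$, with $V_1<0$ and $P_1\ge4$. Moreover, $\partial_{y_0}\phi_0\le0$ everywhere, with equality when $y_0\ge1/4$.

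\begin{graybox}
\begin{lemma}[Fast decay]\label{lem:fast}
If $1-\rho\ge n^{-1/2}\log^2n$, $n$ is large and $\phi=\phi_0$, then in either algorithm $y_0\ge1/4$ at all times $k\ge2$.
\end{lemma}
\end{graybox}
\begin{proof}
Splitting at $j=\sqrt n$ shows that $\sum_{j\ge2}\min\{\mu j/4,4j\rho^j\}\le1/4$. Write $u=y_0$ and assume $u_j\ge1/4$ for $2\le j<k$. Then $g_j=\mu u_j$ and $P_j\ge\max\{4,\mu u_j/\rho^j\}$.

In Algorithm \ref{alg:M}, step $j$ lowers $u$ by at most $\mu Uj/P_j$, where $U=\max_{j\le k}u_j\ge1/2$. So $u_k\ge3U/4$.

In Algorithm \ref{alg:P}, $u_k=\rho a_{k-1}-\sum_{j=2}^{k-1}a_{k-j}g_j/P_j$, where $a_j=1+\theta(\beta+\dots+\beta^{j-1})\in[1,j]$ is non-decreasing. In particular $u_j\le j$, so $g_j/P_j\le\min\{\mu j/4,\rho^j\}$. Hence $u_k\ge a_{k-1}(\rho-1/4)\ge1/4$.
\end{proof}

From now on we may assume $1-\rho<n^{-1/2}\log^2n$. The remaining constructions last $\cO(t)$ steps with $t\le\min\{\xi,n^{1/2-\delta}\}$ and $t\to\infty$. During that time
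\begin{align}\label{eq:const}
\rho^k=1-o(1),\qquad\beta_2^k=1-o(1),\qquad\beta^k\asymp1.
\end{align}
Their purpose is to produce a coordinate with large $P$, to which Lemma \ref{lem:return} applies.

\subsection{Proof of the lower bound for Algorithm \ref{alg:M}}
By Cauchy--Schwarz and \eqref{eq:const}, step $k$ moves a coordinate by at most $1+\theta\sqrt{2k}$. Put
\[
B_t=4(t+\theta t^{3/2}),\qquad b_t=4\mu B_t.
\]
Up to time $2t$, every coordinate is bounded by $B_t$, and the force of $\frac\mu2\norm x^2$ on it is at most $b_t/4$ in size.

Suppose that a coordinate with $D,|V|=o(a)$ starts to receive forces of one sign and of size $\asymp a$. After $j\le2t$ such steps, $|V|\asymp aj$ and $D\asymp a\sqrt j$. It moves in the direction of the force, and
\begin{align}\label{eq:push}
\text{its $j$-th step has length}\asymp\frac{1+\theta j}{\sqrt j},\qquad\text{its displacement is}\asymp\sqrt j\,(1+\theta j).
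\end{align}
We say that a fresh coordinate is \emph{pushed for $t$ steps} if it receives total forces in $[b_t/2,b_t]$ at $t$ consecutive times.

A coordinate can be pushed away from the minimizer only while the function value stays high. The next lemma keeps it high by a relay. Each coordinate holds the value while the later ones are pushed, and the next coordinate then holds it for much longer.

\begin{graybox}
\begin{lemma}[Relay lemma]\label{lem:relay}
Let $n^{1/4}\le t\le\min\{\xi,n^{1/2-\delta}\}$ be an integer with $\theta^2t^3\le n^{1-\delta}$. One can add $\cO(1/\delta)$ coordinates and terms to $\phi_0$ so that some coordinate $w$ is pushed at times $2,\dots,t+1$, and $|\partial_w\phi|\le b_t$ everywhere. Moreover, $b_tt=o(1)$.
\end{lemma}
\end{graybox}
\begin{proof}
Write $b=b_t$ and $B=B_t$, so that $bt\le bB=\cO(n^{-\delta})$. Set
\[
m=\lceil8/\delta\rceil,\qquad Q=t^{1/(m+2)},\qquad t_0=0,\qquad t_s=\lceil Q^{s+2}\rceil\ \ (1\le s\le m),\qquad H_s=8^{-s}Q^{-7}.
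\]
Then $Q\to\infty$ and $t_m=t$. Since $Q^7\le n^{\delta/2}$, we have $bB=o(H_m)$. Let $Y_k$ be the position at time $k$ of a fresh coordinate that receives the force $b-\mu Y_k$ from time $2$ on. By \eqref{eq:push}, $Y_k$ increases and $Y_k\asymp\sqrt k(1+\theta k)$ for $3\le k\le2t$. Put $A_0=1$, $A_s=Y_{t_s}$ for $s\ge1$, and $c_s=H_s/A_s$. Note that $b=o(c_s)$.

\emph{The terms.} Add fresh coordinates $y_1,\dots,y_m,z_1,\dots,z_{m-1}$. Let $M=\max\{0,\ell_0,\dots,\ell_{m-1}\}$, where
\[
\ell_s=c_sy_s-b(y_1+\dots+y_m)-H_m,
\]
and add the convex $1$-smooth term $\Phi(x)=\min_v\{M(v)+\frac12\norm{x-v}^2\}$. At the minimizing $v$ we have $\nabla\Phi(x)=x-v\in\partial M(v)$, and all slopes have norm $\cO(H_0)$. Hence $\nabla\Phi(x)$ is a convex combination of the slopes of those pieces that are within $\cO(H_0^2)=o(H_m)$ of $M(x)$. In particular, it vanishes at $x_0$ and $x_1$. For $1\le s<m$ add also a \emph{trigger} and a \emph{brake},
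\[
\tfrac\mu4\big(y_s-z_s-Y_{t_s-1}\big)_+^2\qquad\text{and}\qquad\tfrac12\big(y_s+z_s-\bar y_s-\tfrac12\big)_+^2,
\]
with $\bar y_s\ge A_s$ specified below. The forces of a trigger are at most $b/4$ in size.

\emph{The invariant.} We show by induction on $s=0,\dots,m-1$ that
\begin{align}\label{eq:hold}
y_s\ge A_s/2\quad\text{at all times in }J_s=[t_s+2,\ t_{s+1}+1].
\end{align}
First note what \eqref{eq:hold} implies. It gives $\ell_s\ge H_s/4$. It also shows that a piece $\ell_j$ with $j>s$ and $y_j\le2A_j$ lies at least $H_s/4$ below $\ell_s$. Proceeding step by step through $J_s$, we find that $\Phi$ exerts exactly the force $b$ on each $y_j$ with $j>s$. Such a coordinate follows $Y_k$ until time $t_j$, when its trigger first acts. Its total force at that time is still in $[b/2,b]$, so its position at time $t_j+1$ lies in $[A_j,2A_j]$. We define $\bar y_j$ to be this position. The brake is inactive before time $t_j+1$, so the definition is not circular.

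\emph{The case $s=0$.} At time $2$ we have $y_0=1-o(1)$, $V<0$ and $P\ge4$. Its gradient is at most $2c_0$. During $J_0$ it therefore falls by $\cO(c_0t_1^2)=\cO(1/Q)$.

\emph{The case $s\ge1$.} At time $t_s$ the trigger moves the fresh coordinate $z_s$ to $1-o(1)$. At time $t_s+1$ the brake exerts the force $-\frac12+o(1)$ on both $y_s$ and $z_s$. All other forces on them so far total $\cO(bt)=o(1)$ in absolute value. Both therefore move by $-1+o(1)$ and acquire $D=\frac12+o(1)$ and $V=\frac12+o(1)$. The argument of the brake is now $-\frac32+o(1)$.

While the brake is inactive, the gradients in these two coordinates lie in $[-2b,2c_s]$. By \eqref{eq:const} their momenta $V$ stay positive, and they rise by at most $\cO(bt)=o(1)$. So the brake remains inactive throughout $J_s$. With $\tau=t_{s+1}\lesssim Qt_s$, the coordinate $y_s$ falls from $\bar y_s$ by $\cO(1+\theta\tau+c_s\tau(1+\theta\tau))$. Since $A_s\asymp\sqrt{t_s}(1+\theta t_s)$ and $t_s\ge Q^3$,
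\[
\frac{1+\theta\tau}{A_s}\lesssim\frac Q{\sqrt{t_s}}=o(1),\qquad\frac{c_s\tau(1+\theta\tau)}{A_s}\lesssim H_sQ^2=o(1).
\]
This proves \eqref{eq:hold}. The intervals $J_s$ cover the times $2,\dots,t+1$, so $w=y_m$ has the required properties.
\end{proof}

\begin{graybox}
\begin{lemma}[Wall lemma]\label{lem:wall}
Let $t\le\min\{\xi,n^{1/2-\delta}\}$, $\theta^2t\to\infty$ and $b_tt=o(1)$. Suppose that $w$ is pushed at times $k_1-t,\dots,k_1-1$, where $k_1\le3t/2$, and that $|\partial_w\phi|\le b_t$ everywhere. Add a fresh coordinate $u$ and the wall $\frac12(w-u-w_{k_1-1})_+^2$.

Then the force on $u$ at time $k_1$ is $p\asymp\theta\sqrt t$. For some $k_2\in(k_1,2t]$ we have $u\ge1/2$ at times $k_1+1,\dots,k_2$, and in this coordinate $V_{k_2-1}<0$ and $P_{k_2-1}\gtrsim\theta\min\{\theta t,t^{2/3}\}$.
\end{lemma}
\end{graybox}
\begin{proof}
As $w$ is non-decreasing, the wall first acts at time $k_1$. Its argument is then $p=w_{k_1}-w_{k_1-1}\asymp\theta\sqrt t\to\infty$. The other forces on $w$ and $u$, and their previous $D$ and $V$, are $o(1)$. While the argument stays in $[p/2,p]$, \eqref{eq:push} applies to both coordinates: $u$ rises, $w$ falls, and $j$ steps reduce the argument by $\cO(\sqrt j+\theta j^{3/2})$. This lasts for at least $\tau\asymp\min\{p^2,(p/\theta)^{2/3}\}$ steps, and $\tau=\cO(t^{1/3})$. After them $P\gtrsim p\sqrt\tau\asymp\theta\min\{\theta t,t^{2/3}\}$.
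\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerM}]
Let $K=n^{5/8-\delta}$. If $\theta\le n^{-1/4+\delta}$ or $\theta\xi\le n^{3/8}$, then $\mu K(1+\theta\min\{K,\xi\})=o(1)$, and Lemma \ref{lem:return} applies to $y_0$ with $\phi=\phi_0$. So assume
\[
\theta>n^{-1/4+\delta},\qquad\xi>n^{3/8}/\theta.
\]
Since $\mu K(1+\theta K)=o(\theta n^{1/4})$, it is enough to apply Lemma \ref{lem:wall} with $\min\{\theta t,t^{2/3}\}\gtrsim n^{1/4}$, and then Lemma \ref{lem:return} to the resulting coordinate $u$.

\emph{Case $\theta\le n^{-1/8}$.} Take $t=\lfloor n^{1/4}/\theta\rfloor$. Then $n^{3/8}\lesssim t\le\min\{\xi,n^{1/2-\delta}\}$, $\theta^2t^3\le n^{1-\delta}$ and $\theta^2t\gtrsim n^\delta$. Lemmas \ref{lem:relay} and \ref{lem:wall} apply directly.

\emph{Case $\theta>n^{-1/8}$.} We need a push of $t=\lfloor n^{3/8}\rfloor$ steps, which we obtain in two stages. First apply both lemmas with $t'=\lfloor n^{0.3}\rfloor$. This gives a coordinate $u'$ whose wall force is always nonnegative and equals $p'\asymp\theta n^{0.15}$ at time $t'+2$. Put $b=b_t\asymp\mu\theta t^{3/2}$ and $c=\theta n^{0.14}/t$. Then
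\begin{align}\label{eq:scales}
c=o(1),\qquad ct=o(p'),\qquad b\sqrt t\asymp\theta n^{1/8}/t=o(c),\qquad bt\asymp\theta n^{-1/16}=o(1).
\end{align}
Add a fresh coordinate $w$ and the $2$-smooth \emph{ramp} $c^2h\big((cu'-bw)/c^2\big)$. It is inactive through time $t'+2$.

For $t'+2\le k<2t$, let $W_k\ge p'$ be the sum of the wall forces on $u'$ through time $k$. The other forces on $u'$ are $\cO(c)$ each. By \eqref{eq:const} and \eqref{eq:scales},
\[
-\big((1-\theta)g_k+\theta V_k\big)\ge\theta\beta^{2t}W_k-\cO(c+\theta ct)\gtrsim\theta W_k,\qquad D_k\le2W_k.
\]
So each step raises $u'$ by $\gtrsim\theta$, whereas it changes $w$ by $\cO(\theta\sqrt t)$. By \eqref{eq:scales}, the quantity $cu'-bw$ increases. At time $t'+3$ it is already at least $c/2\ge c^2$, so from then on the ramp exerts the force $b$ on $w$. Hence $w$ is pushed for $t$ steps. Lemma \ref{lem:wall} applies again, now with $\min\{\theta t,t^{2/3}\}\gtrsim n^{1/4}$.

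It remains to check the times before Lemma \ref{lem:return} takes over. We have $z\ge3/4$ at time $1$ and $y_0\ge1/2$ at time $2$. From time $3$ on, one of $y_m$, $u'$, $u$ is at least $1/2$.
\end{proof}

\subsection{Proof of the lower bound for Algorithm \ref{alg:P}}
Let $K=n^{1-2\delta}$. If $\xi\le n^\delta$, Lemma \ref{lem:return} applies to $y_0$ with $\phi=\phi_0$. So assume $\xi>n^\delta$, which gives $\theta\ge1/3$. Call a coordinate $u$ \emph{$S$-heavy at time $k_0$} if it has been non-decreasing so far, $\partial_u\phi\le0$ everywhere, $u_{k_0}\ge1/2$, $-V_{k_0-1}\gtrsim1$ and $P_{k_0-1}\gtrsim S$. The coordinate $y_0$ is $1$-heavy at time $2$.

\begin{graybox}
\begin{lemma}[Amplification lemma]\label{lem:amp}
Let $t\le\min\{\xi,n^{1/2-\delta}\}$ be an integer with $t\to\infty$ and $\mu t^3=o(S)$. Let $u$ be $S$-heavy at a time $k_0\le3t$. One can add two coordinates and two terms so that one of the new coordinates is $t^2$-heavy at some time at most $k_0+2t$, and $u$ increases until then.
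\end{lemma}
\end{graybox}
\begin{proof}
Up to time $5t$ all coordinates are $\cO(t^2)$, so the forces of $\frac\mu2\norm x^2$ are $\cO(\mu t^2)=o(1)$. A fresh coordinate under forces in $[b/2,b]$ has $|g|/D\asymp j^{-1/2}$ at its $j$-th step, so that step has length $\asymp\sqrt j$, with absolute constants. Choose $b=C_1\mu t^{3/2}$, with $C_1$ so large that such a coordinate stays below $b/(2\mu)$ for $t$ steps. Let $c=C_2b\sqrt t=o(1)$. Add a fresh coordinate $w$ and the ramp
\[
c^2h\big((c(u-u_{k_0})-bw)/c^2\big),
\]
which is inactive through time $k_0$.

The negative forces on $u$ are $\cO(\mu t^2)$. They reduce each of its next $2t$ steps by $\cO(\mu t^3/S)=o(1)$, so these steps are $\gtrsim1$, with a constant independent of $C_2$. For large $C_2$, induction shows that $c(u-u_{k_0})-bw$ grows by $\gtrsim c$ in each step, and in particular exceeds $c^2$. Hence $w$ receives forces in $[b/2,b]$ at times $k_0+1,\dots,k_0+t$.

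Now add a fresh coordinate $u^+$ and the wall $\frac12(w-u^+-w_{k_0+t})_+^2$. There are absolute constants $a,a'>0$ such that the last step of $w$, and the contribution of its present momentum to each of its next $t$ steps, lie in $[2a\sqrt t,\,a'\sqrt t/2]$. We claim that the steps of $w-u^+$ stay in $[a\sqrt t,\,a'\sqrt t]$ for $\lfloor\epsilon t\rfloor$ steps, where $\epsilon>0$ is a small constant.

Indeed, while this holds, the $j$-th wall force is $\asymp j\sqrt t$, and all other forces on $w$ and $u^+$ are $o(1)$. In both coordinates $D\asymp j^{3/2}\sqrt t$ and $|g|/D\asymp j^{-1/2}$. The new gradients therefore change the $j$-th step by $\cO(\sqrt j)=\cO(\sqrt{\epsilon t})$. For small $\epsilon$ this proves the claim by induction. During these steps $u^+$ increases, and at their end it has $P\gtrsim t^2$ and $-V\gtrsim1$. So it is $t^2$-heavy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerP}]
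Apply Lemma \ref{lem:amp} to $y_0$ with $t_1=\lfloor\min\{\xi,n^{0.3}\}\rfloor$. Then apply it to the resulting coordinate with $t_2=\lfloor\min\{\xi,n^{1/2-\delta}\}\rfloor$. This is allowed because $\mu t_1^3=o(1)$, $\mu t_2^3=o(t_1^2)$ and $2+2t_1\le3t_2$. We have used six coordinates, one of which is now $t_2^2$-heavy, and $\norm{x_k}\ge1/2$ for all $k\ge1$ so far.

Finally, $\mu K(1+\min\{K,\xi\})=o(t_2^2)$. If $t_2\asymp\xi$, this follows from $\mu K=o(1)$. Otherwise it follows from $\mu K^2=n^{1-4\delta}$ and $t_2^2\asymp n^{1-2\delta}$. Lemma \ref{lem:return} completes the proof.
\end{proof}

\end{document}
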